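# Learning Coarse Correlated Equilibria from Delayed Feedback via Sampled Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how much delayed feedback slows the search for equilibrium in general-sum normal-form games. When rewards arrive $m$ steps late, existing optimistic algorithms guarantee an $\epsilon$-coarse correlated equilibrium after about $m/\epsilon$ steps. We show that, for players who pool their observations, the true cost of the delay is $m/\sqrt\epsilon$. If the players observe rewards against realized actions, the minimax number of steps in large games is $\tilde\Theta(m/\sqrt\epsilon+1/\epsilon^2)$ for every delay. The hidden factors are polynomial in the number of players and only polylogarithmic in the number of actions. If the players observe expected rewards, the term $m/\sqrt\epsilon$ remains necessary. For this feedback we also give a deterministic algorithm that takes $\tilde O((m+1)\epsilon^{-2/3})$ steps, improving on $1/\epsilon$ for general-sum games even without delay.

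## 1 Introduction

In a general-sum game, the standard target of learning is a coarse correlated equilibrium (CCE). Ordinary no-regret algorithms reach accuracy $\epsilon$ in about $1/\epsilon^2$ steps. Optimistic algorithms, which predict the next reward, reduce this to about $1/\epsilon$ [3–6]. These guarantees depend only polylogarithmically on the number of actions, so they apply to very large games.

Fujimoto, Abe, and Ariu [1] asked what remains of this acceleration when rewards are observed $m$ steps late. They showed that a stronger prediction compensates for the delay and yields social regret $O(m^2)$. Later work made the dependence on $m$ linear [8]. A linear dependence also follows from running $m+1$ copies of an undelayed algorithm in turn [7], which reaches an $\epsilon$-CCE in about $(m+1)/\epsilon$ steps. In all these guarantees, a whole delay period achieves no more than one undelayed optimistic update. However, the players act $m$ more times in that period, and these actions could be spent on a better prediction.

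This study finds how much such a prediction can gain. We allow the players to pool their feedback and impose no structure on the game. Our contributions are as follows.

- **The cost of delay is reduced from $m/\epsilon$ to $m/\sqrt\epsilon$ in all normal-form games.** Thm. 5 finds an $\epsilon$-CCE in $\tilde O(m/\sqrt\epsilon+1/\epsilon^2)$ steps. It plays only pure profiles and waits for feedback only $\tilde O(1/\sqrt\epsilon)$ times.
- **This bound is optimal for every delay under realized feedback.** Thms. 1 and 2 show that both terms are necessary, giving Cor. 6. The first term is necessary under exact expected feedback as well.
- **Under expected feedback, $1/\epsilon$ is improved even without delay.** Thm. 7 gives $\tilde O((m+1)\epsilon^{-2/3})$ steps. To our knowledge, this exponent was previously known only for two-player zero-sum games.

**Related works:** The study [1] was followed by linear rates in unconstrained bilinear games [2] and optimal regret under arbitrary delays in zero-sum games [8]. For smooth monotone problems, order $m/\epsilon$ steps are necessary [9], so our improvement must use the structure of normal-form games. Cutting-plane methods [13] depend logarithmically on $1/\epsilon$ but polynomially on the number of actions.

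The closest work is by Karmarkar, O'Carroll, and Sidford [10]. They solve two-player zero-sum games with $\tilde O(\epsilon^{-2/3})$ sequential queries, also with pooled feedback; see [11, 12] for lower bounds. Thm. 7 adapts two of their ideas: a failed prediction should improve a low-rank model of the game, and changes of the local norm should be accounted for dyadically.

Our outer loop combines the duality argument of [13] with the maximum-entropy rule of TotalBoost [14]. Sampling constraints goes back to Clarkson [15]. Lem. A1 is a version of the margin bound [16], and Lem. A2 uses chaining in the style of [17, 18]. Thm. 1 combines a hidden chain, as in [20], with Gaussian masking, as in [19].

## 2 Setting

There are $N\ge2$ players with $d\ge2$ actions each and unknown payoffs $U_i:[d]^N\to[0,1]$. Let $\mathcal X\subset\mathbb R^{Nd}$ be the set of mixed strategy profiles. For any nonnegative $x=(x_{ib})\in\mathbb R^{Nd}$, write $x^\otimes(a)=\prod_i x_{ia_i}$. The blocks $x_i$ need not have mass one. Functions of a pure profile $a$ are extended to $x$ by summing against $x^\otimes$. Products and minima of vectors are coordinatewise.

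### 2.1 Learning with Time Delay

**Definition (Learning rule).** At step $t$, a rule chooses $x^t\in\mathcal X$ from its random seed and the reward vectors
$$u_i^s=\big(U_i(b,x_{-i}^s)\big)_{b\in[d]},\qquad i\in[N],\quad s\le t-m-1 .$$
Under *expected feedback*, as in [1], $x^t$ is arbitrary. Under *realized feedback*, $x^t$ is a pure profile, possibly drawn at random. After $T$ steps the rule outputs a distribution $\mu$ on $[d]^N$.

A *batch* is a list of plays chosen together, followed by a wait for their feedback. A batch of $n$ plays takes $n+m$ steps.

### 2.2 Coarse Correlated Equilibrium

The regret vector $r(a)\in[-1,1]^{Nd}$ and the equilibrium gap are
$$r_{ib}(a)=U_i(b,a_{-i})-U_i(a),\qquad \mathrm{Gap}(\mu)=\max_{i,b}\ \mathbb E_{a\sim\mu}\,r_{ib}(a).$$
The feedback of a play $x$ determines $r(x)$. An $\epsilon$-CCE is a distribution with gap at most $\epsilon$.

Fix $\epsilon,\delta\in(0,1/3]$. Let $T_{\rm exp}$ and $T_{\rm real}$ be the least $T$ for which some rule outputs an $\epsilon$-CCE with probability at least $1-\delta$ in every game, under the respective feedback. Clearly $T_{\rm exp}\le T_{\rm real}$. The symbols $\tilde O$, $\tilde\Theta$, and $\lesssim$ hide factors polynomial in $N$ and $\ln(d/(\epsilon\delta))$.

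For every nonnegative $x$, multilinearity gives $\langle x_i,r_i(x)\rangle=0$ for each $i$. Consequently,
$$\langle x,r(x)\rangle=0,\qquad \langle x,r(b,x_{-i})\rangle=-r_{ib}(x).\tag{1}$$
In the second identity, only player $i$ contributes to the inner product.

## 3 Limits Set by Time Delay

We first show what no rule can avoid. Both lower bounds use two-player constant-sum games. They extend to larger $N$ and $d$ by adding dummy players and duplicate actions.

**Example (Fitting game).** Given $B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$, players 1 and 2 choose $w,v\in\{\pm e_1,\dots,\pm e_n\}$ and receive
$$U_1=\tfrac12+\tfrac14\,w^{\rm T}(Bv-c),\qquad U_2=1-U_1 .$$

Suppose that some $v^*$ with $\|v^*\|_1\le1$ has $\|Bv^*-c\|_\infty\le\epsilon$. Adding the two players' regret inequalities shows that, in any $\epsilon$-CCE, the mean action $v$ of player 2 satisfies
$$\|v\|_1\le1,\qquad \|Bv-c\|_\infty\le9\epsilon.\tag{2}$$

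In the next two theorems, $\epsilon$ is below a small absolute constant and $d\ge((m+1)/\epsilon)^C$ for a large absolute constant $C$.

**Theorem 1 (Cost of delay).** $T_{\rm exp}=\Omega((m+1)/\sqrt\epsilon)$.

*Proof Sketch.* The matrix hides a chain of about $\epsilon^{-1/2}$ actions under weak Gaussian noise. Eq. (2) forces the output to use the last action of the chain, while each delay period reveals only one link. See Appendix A for the full proof. ∎

**Theorem 2 (Cost of sampling).** $T_{\rm real}=\Omega\big(\epsilon^{-2}/\ln^2(1/\epsilon)\big)$.

*Proof Sketch.* Each column has a hidden bias of order $\epsilon$. A good strategy must spread its weight over many columns with the correct signs. It must therefore either inspect many columns or estimate their biases from many rows. See Appendix B. ∎

## 4 Algorithm

Our algorithm searches for evidence that the observed plays cannot be mixed into an equilibrium, and then plays so as to remove this evidence. A probability distribution $z$ on the deviations $(i,b)$ *survives* if $\langle z,r(x)\rangle\ge\epsilon$ for every observed play $x$. The surviving distributions form a convex set that shrinks with time.

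For $y,p\in\mathcal X$, let $\mathrm{Ent}(y)$ and $\mathrm{KL}(y\|p)$ be entropy and relative entropy, summed over the players. Given a radius $h$, put
$$\mathcal B(p)=\{y\in\mathcal X:\mathrm{KL}(y\|p)\le h^2\}.$$

**Algorithm 1 (Elimination of survivors).** Until some mixture of observed plays has gap at most $2\epsilon$, repeat the following *phase*.

1. Let $\Lambda$ be the set of vectors $(\|z_i\|_1)_{i\in[N]}$ over surviving $z$. Let $\lambda$ be its centroid.
2. Call $y\in\mathcal X$ a *survivor* if $(\lambda_iy_i)_i$ survives.
3. While a survivor exists, take the survivor $p$ of maximum entropy as the *center*. *Clear* $\mathcal B(p)$, that is, make plays after which it contains no survivor.

Finally, output the mixture.

Within a phase we replace $U_i$ by $\lambda_iU_i$, which still takes values in $[0,1]$. Then $y$ is a survivor exactly when $\langle y,r(x)\rangle\ge\epsilon$ for every observed $x$.

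**Theorem 3 (Number of centers).** *Algorithm 1 has $O(N\ln(1/\epsilon))$ phases, each with at most $1+N\ln d/h^2$ centers.*

*Proof.* By first-order optimality of a center $p$, every survivor $y$ at that time or later in the phase satisfies
$$\mathrm{KL}(y\|p)\le \mathrm{Ent}(p)-\mathrm{Ent}(y).\tag{3}$$
Thus the entropy of the center falls by more than $h^2$ after each clearing. It lies in $[0,N\ln d]$, which bounds the number of centers.

After a phase, the convex set $\Lambda$ excludes its former centroid. Grünbaum's theorem [21] states that a half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Hence each phase multiplies the $(N-1)$-dimensional volume of $\Lambda$ by at most $1-1/e$.

If the algorithm has not stopped, the minimax theorem gives $z$ with $\langle z,r(x)\rangle>2\epsilon$ for all observed $x$. Then $(1-\epsilon/2)z+(\epsilon/2)z'$ survives for every distribution $z'$. So $\Lambda$ has at least $(\epsilon/2)^{N-1}$ of its initial volume, which bounds the number of phases. ∎

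**Interpretation of Algorithm 1:** By Eq. (1), a survivor $y$ is removed by playing $y$ itself. The difficulty is to remove all its neighbors too, which requires predicting the rewards near $p$. If the prediction error is of order $h^k$, we can take $h\approx\epsilon^{1/k}$ and need about $\epsilon^{-2/k}$ centers. The cases $k=1$ and $k=2$ give the rates of ordinary and optimistic learning. We attain $k=4$ with three batches per center, and $k=3$ with $\tilde O(1)$ plays per center, amortized over the bound in Thm. 3.

Both predictions use the following decomposition. Put $I=[-1,1/N]$ and
$$\mathcal S(p,c)=\Big\{s\in I^{Nd}:\ \sum_b p_{ib}s_{ib}^2\le c^2\ \text{ for all } i\Big\}.$$

**Lemma 4 (Reweighted and new mass).** *For $y\in\mathcal B(p)$, let $\bar y=\min\{y,(1+1/N)p\}$. Then $\bar y=p(1+s)$ for some $s\in\mathcal S(p,2h)$, and*
$$\|y-\bar y\|_1\le3Nh^2,\qquad \|\bar y-p\|_1\le\|y-p\|_1\le Nh .$$

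*Proof.* Write $y=p(1+t)$, so that $\mathrm{KL}(y\|p)=\sum p_{ib}k(t_{ib})$ with $k(t)=(1+t)\ln(1+t)-t$. We have $k(t)\ge t^2/3$ on $[-1,1]$. By convexity, $k(t)\ge t/(3N)$ for $t\ge1/N$. Thus $s=\min\{t,1/N\}$ satisfies $s^2\le3k(t)$ and $t-s\le3Nk(t)$. Finally, Pinsker's inequality gives $\|y-p\|_1\le\sqrt{2N}h\le Nh$. ∎

## 5 Optimal Time under Realized Feedback

Sampling from $p$ covers the reweighted part $\bar y$ of every survivor. The new mass $y-\bar y$ may lie on actions too rare to be sampled. In a general-sum game, feedback does not reveal how an unplayed action affects the other players. We must therefore choose which rare actions to try without knowing their effect.

Set $h=(\epsilon/Q)^{1/4}$, where $Q=\tilde O(1)$ is sufficiently large, and
$$n_1=\lceil h^{-6}\rceil,\quad n_2=\lceil h^{-4}\rceil,\quad n_3=\lceil h^{-2}\rceil,\quad \nu=20N^3h^2 .$$
The number $Q$ and a tolerance $\gamma=\tilde O(h^3)$ are fixed in Appendix C. All draws below are fresh and independent.

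**Algorithm 2 (Clearing by sampled prediction).**

*Batch 1.* Play $a^1,\dots,a^{n_1}\sim p^\otimes$, and let $\hat g$ be the mean of their regret vectors. Let $Y$ be the set of survivors in $\mathcal B(p)$ after this batch. If $Y$ is empty, stop. If some $\hat g_{ib}>4Nh$, let $\pi$ be the point mass at $(i,b)$ and go to Batch 3.

*Batch 2.* Put $G=\{(i,b):\hat g_{ib}\ge-4Nh\}$ and $q=p\mathbf 1_G$.

- Play $n_2$ profiles from $p^\otimes$. Let $\hat r$ be the mean of $r(a)\mathbf 1[(i,a_i)\in G\text{ for all }i]$ over them.
- For each $i$, draw $n_2$ actions from $p_i$, with empirical distribution $\hat p_i$. Play each distinct drawn action $b$ against $n_3$ profiles from $p_{-i}^\otimes$. Let $\hat\beta_{ib}$ be the mean regret vector of these plays.

*Prediction.* Define
$$\alpha_{ib}=\big(\hat g_{ib}/(4Nh),\ r_{ib}(a^1),\dots,r_{ib}(a^{n_1})\big),$$
and set $\alpha_{ib}$ and $\hat\beta_{ib}$ to zero outside $G$. Let $\mathcal K$ consist of the vectors $\hat r+\sum_{i,b}\hat p_{ib}\hat s_{ib}\hat\beta_{ib}$, over those $\hat s\in\mathcal S(\hat p,6h)$ for which some $y\in Y$ and $s\in\mathcal S(p,2h)$ satisfy
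$$y\ge q(1+s),\qquad \|y-q(1+s)\|_1\le\nu,\qquad \Big\|\sum_{i,b}(\hat p\hat s-ps)_{ib}\,\alpha_{ib}\Big\|_\infty\le\gamma.\tag{4}$$
Choose a distribution $\pi$ on deviations that maximizes $\min_{w\in\mathcal K}\langle\pi,w\rangle$.

*Batch 3.* Play $n_1$ profiles $(b,a_{-i})$, where $(i,b)\sim\pi$ and $a\sim p^\otimes$.

**Theorem 5 (Learning with sampled prediction).** *In every game, with probability at least $1-\delta$, Algorithms 1 and 2 output a $2\epsilon$-CCE using $\tilde O(\epsilon^{-2})$ pure plays in $\tilde O(\epsilon^{-1/2})$ batches.*

*Proof Sketch.* After Batch 1, a survivor $y$ has $\langle y,r(\bar y)\rangle$ at least about $\epsilon$. By Eq. (1), all of this comes from the new mass, which is $\tilde O(h^2)$. Hence some deviation gains about $\epsilon/h^2$ against $\bar y$.

The set $\mathcal K$ contains an approximation of $r(\bar y)$ for every survivor. The main point is that every element of $\mathcal K$, including spurious ones, has such a profitable deviation. Since $\mathcal K$ is convex, the minimax theorem gives a single $\pi$ that is profitable against all survivors. The unknown interaction between $\pi$ and the new mass is only $\tilde O(h^2)$. Batch 3 therefore removes every survivor once $\epsilon/h^2$ dominates $h^2$. See Appendix C for the full proof. ∎

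**Corollary 6 (Minimax time).** *For all $m$, we have $T_{\rm exp}\le T_{\rm real}=\tilde O(m/\sqrt\epsilon+1/\epsilon^2)$. Under the conditions on $\epsilon$ and $d$ in Section 3,*
$$T_{\rm real}=\tilde\Theta\Big(\frac m{\sqrt\epsilon}+\frac1{\epsilon^2}\Big).$$

*Proof.* Apply Thm. 5 with $\epsilon/2$, charging $m$ steps of waiting to each batch. Thms. 1 and 2 give the lower bound. ∎

**Remark on Cor. 6:** In terms of the horizon, the optimal gap is $m^2/T^2+T^{-1/2}$ up to the hidden factors. Delays as long as $T^{3/4}$ thus leave the undelayed rate intact. In comparison, interleaved no-regret learning gives $\sqrt{m/T}$ under this feedback [7].

## 6 Faster Convergence under Expected Feedback

With expected feedback the sampling cost can be avoided. We instead maintain a model of the game and correct it whenever its prediction fails.

Set $h=(\epsilon/Q)^{1/3}$. For a center $p$, define the compact convex set
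$$\mathcal P=\{(y,s):\ y\in\mathcal X,\ s\in\mathcal S(p,2h),\ \|y-p(1+s)\|_1\le3Nh^2\}.$$
Each $s$ gives two functions of an index and a real variable $\xi>0$:
$$\Phi_s(i,b,\xi)=s_{ib}\mathbf 1[\xi\le p_{ib}],\qquad \Psi_s(a,\xi)=\Big(\prod_i(1+s_{ia_i})-1\Big)\mathbf 1[\xi\le p^\otimes(a)].$$
We regard them as elements of $L^2$ spaces with counting measure on the index and Lebesgue measure on $\xi$. These spaces do not depend on $p$, so one model can serve all centers of a phase. The model is a finite-rank operator $M$, set to zero when the phase starts.

**Algorithm 3 (Clearing by a corrected model).** Play $p$ and observe $g=r(p)$. Then repeat the following.

1. Find $(x,s')\in\mathcal P$ such that
$$\langle y-x,g\rangle+\langle\Phi_s-\Phi_{s'},M\Psi_{s'}\rangle\le0\quad\text{for all }(y,s)\in\mathcal P.\tag{5}$$
2. Play $x$ and wait for its feedback. Stop if $\mathcal B(p)$ is cleared.
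3. Take a survivor $y\in\mathcal B(p)$ and its $s$ from Lem. 4. With $\Phi=\Phi_s-\Phi_{s'}$ and $\Psi=\Psi_{s'}$, add $\frac\epsilon2\,\Phi\otimes\Psi/(\|\Phi\|^2\|\Psi\|^2)$ to $M$.

Eq. (5) has a solution by the Hartman–Stampacchia theorem [22]: for continuous $F$ on a nonempty compact convex set in Euclidean space, some $z$ in the set satisfies $\langle F(z),z'-z\rangle\le0$ for all $z'$ in it.

**Theorem 7 (Learning with a corrected model).** *In every game, Algorithms 1 and 3 deterministically output a $2\epsilon$-CCE using $\tilde O(\epsilon^{-2/3})$ plays. Hence $T_{\rm exp}=\tilde O((m+1)\epsilon^{-2/3})$.*

*Proof Sketch.* Up to an error $\tilde O(h^3)$, the correct model is one operator for the whole phase. Eq. (3) bounds its Hilbert–Schmidt norm by $\tilde O(1)$. The perceptron argument then allows only $\tilde O(h^4/\epsilon^2)$ corrections. See Appendix D for the full proof. ∎

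**Remark on Thm. 7:** Deterministic algorithms need $\epsilon^{-2/3}$ queries, up to logarithms, already in large two-player zero-sum games [11]. Thus Thm. 7 is optimal among deterministic rules for constant delay. For $m\ge\epsilon^{-3/2}$, Thm. 1 and Cor. 6 give $T_{\rm exp}=\tilde\Theta(m/\sqrt\epsilon)$. For the delays in between, our bounds on $T_{\rm exp}$ differ by at most $\tilde O(\epsilon^{-1/6})$, and we do not close this gap.

## 7 Conclusion

This study determined the time needed to learn a CCE from delayed realized feedback (Cor. 6). Actions taken while waiting can be used to predict which rare deviations will matter. This lowers the number of delay periods from $1/\epsilon$ to $1/\sqrt\epsilon$ in arbitrary games (Thm. 5), and no rule can do better (Thm. 1). The same framework extends the exponent $2/3$ under expected feedback to general-sum games (Thm. 7).

Unlike WOFTRL [1], our rules pool the players' feedback, and they control the gap of the output rather than the regret during the search. We also count plays rather than arithmetic. The prediction in Algorithm 2 is a convex program, but Eq. (5) may be computationally hard. Uncoupled rules with the same rates, the optimal dependence on $N$, and $T_{\rm exp}$ for intermediate delays remain open.

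# Appendix

In Appendices A and B, $\Gamma$ is an $n\times n$ matrix of independent standard Gaussians. With probability at least $1-2n^{-6}$, all its entries are at most $4\sqrt{\ln n}$ in absolute value. On this event, the games constructed below have payoffs in $[0,1]$. We extend each rule arbitrarily to feedback that no valid game produces.

## A Proof of Thm. 1

Let $K=\lfloor(20\epsilon)^{-1/2}\rfloor$ and suppose $T\le(K-2)(m+1)$. Divide $[n]$ into $K$ consecutive blocks of size $n_0$. Put $j_1=1$, and for $k\ge2$ draw $j_k$ independently and uniformly from block $k$. Define
$$S_k=e_1e_1^{\rm T}+\sum_{l=2}^k e_{j_l}(e_{j_l}-e_{j_{l-1}})^{\rm T},\qquad B=S_K+\sigma\Gamma,\qquad c=\frac{e_1}K,\qquad \sigma=\frac{\epsilon}{4\sqrt{\ln n}}.$$

**Step 1: A successful output uses $j_K$.** The vector $v^*=K^{-1}\sum_ke_{j_k}$ satisfies $S_Kv^*=c$. On the event above, the entries of $\sigma\Gamma$ are at most $\epsilon$ in absolute value. So Eq. (2) applies and gives $\|S_Kv-c\|_\infty\le10\epsilon\le1/(2K^2)$. The coordinates $j_1,\dots,j_K$ of $S_Kv-c$ sum to $v_{j_K}-1/K$. Hence $v_{j_K}\ge1/(2K)$.

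**Step 2: Each observation has fresh noise.** The feedback of a play is determined by a right query $Bv$ and a left query $B^{\rm T}w$. We give these to the rule. By Gram–Schmidt, the right queries may be taken orthonormal, and likewise the left queries.

Let $\Pi$ project onto the orthogonal complement of the earlier left queries. The new part of $Bv$ is $\Pi Bv$. Given the past and the hidden indices, its law is $\mathcal N(\Pi S_Kv,\sigma^2\Pi)$, because it measures $\Gamma$ in directions orthogonal to all earlier measurements. Left queries are symmetric.

**Step 3: Comparison with a truncated chain.** Divide time into periods of $m+1$ steps. The queries in a period depend only on feedback from earlier periods. Consider the experiment in which the observations of period $k$ follow the conditional laws of Step 2 with $S_{k+1}$ in place of $S_K$.

In this experiment, the queries of period $k$ are independent of $j_{k+1},\dots,j_K$. The matrix $S_K-S_{k+1}$ has norm at most $2$ and is supported on rows and columns with these indices. Thus each unit right query $v$ of period $k$ satisfies
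$$\mathbb E\|(S_K-S_{k+1})v\|_2^2\le4\,\mathbb E\sum_{l>k}v_{j_l}^2\le4/n_0 ,$$
and the same holds for left queries. By the chain rule, the relative entropy of this experiment with respect to the true one is at most $4T/(\sigma^2n_0)$. Choose $n_0\ge200K$, polynomial in $(m+1)/\epsilon$, so that this is at most $1/100$.

There are at most $K-2$ periods, so the output of the modified experiment is independent of $j_K$. It satisfies $v_{j_K}\ge1/(2K)$ with probability at most $2K/n_0\le1/100$. By Pinsker's inequality and Step 1, the rule succeeds on a valid true game with probability at most $1/10$. Hence it cannot succeed with probability $2/3$ in every game. ∎

## B Proof of Thm. 2

Let $n=\lceil\epsilon^{-5}\rceil$, $\sigma=1/(4\sqrt{\ln n})$, and let $\theta$ be uniform on $\{\pm1\}^n$. Take
$$B=100\epsilon\,\mathbf 1\theta^{\rm T}+\sigma\Gamma,\qquad c=100\epsilon\,\mathbf 1 .$$
A pure play reveals one row and one column of $B$. Suppose $T\le c_0\sigma^2/(\epsilon^2\ln n)$ for a small constant $c_0$. The following hold with probability $1-o(1)$ as $\epsilon\to0$.

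1. $\|\Gamma\theta\|_\infty\le\epsilon n$ and $\|\Gamma^{\rm T}\mathbf 1\|_\infty\le\epsilon n$.
2. Every entry of $\Gamma^{\rm T}\Gamma/n-\mathrm{Id}$ is at most $\epsilon^2$ in absolute value.
3. For each unrevealed column $j$, the sum of $\Gamma_{ij}$ over revealed rows $i$ is at most $4\sqrt{T\ln n}$ in absolute value.

Items 1 and 2 follow from Gaussian and Bernstein tail bounds. For item 3, stop the sum when column $j$ is revealed. The result is a martingale with at most $T$ standard Gaussian increments, and a union bound over $j$ applies.

By item 1, $v^*=\theta/n$ meets the condition for Eq. (2). A successful output therefore satisfies
$$\|100\epsilon(\langle\theta,v\rangle-1)\mathbf 1+\sigma\Gamma v\|_\infty\le9\epsilon .$$
Averaging the coordinates and using item 1 gives $|\langle\theta,v\rangle-1|\le0.1$. It follows that $\sigma\|\Gamma v\|_\infty\le19\epsilon$. Item 2 gives $\|v\|_2^2\le\|\Gamma v\|_\infty^2+\epsilon^2$, so $\|v\|_2\le20\epsilon/\sigma$. The revealed columns thus contribute at most $\sqrt T\|v\|_2\le0.1$ to $\langle\theta,v\rangle$, and the unrevealed columns must contribute at least $0.8$.

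Given the observations and the seed, the unrevealed $\theta_j$ are independent, with means $\tanh(100\epsilon\sigma^{-2}\sum_iB_{ij})$, where the sum runs over revealed rows. By item 3 and the choice of $T$, these means are at most $0.1$ in absolute value. Whenever this bound and $\|v\|_2\le20\epsilon/\sigma$ hold, the unrevealed contribution has conditional mean at most $0.1$ and variance $o(1)$. By Chebyshev's inequality, the rule succeeds with probability $o(1)$. ∎

## C Proof of Thm. 5

In Appendices C and D, hidden factors are fixed polynomials in $N$ and $\ln(d/(h\delta))$. Take $Q=(2N\ln(Nd/(\epsilon\delta)))^{C_1}$ with a large absolute constant $C_1$. The hidden factors depend only polylogarithmically on $Q$. Thus $Q$ and $1/h\ge Q^{1/4}$ exceed every hidden factor below by any required constant.

"With high probability" means with failure probability at most $\delta(h/(Nd))^{10}$, conditionally on the past. By Thm. 3, a union bound covers all calls. If an event fails, the rule may act arbitrarily until its time budget ends.

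Let $x,x'$ be nonnegative with all block masses at most $1+1/N$. Replacing one block at a time gives
$$\|r(x)-r(x')\|_\infty\le\|x^\otimes-x'^\otimes\|_1\le e\|x-x'\|_1,\tag{A1}$$
$$\Big\|r(x)-r(x')-\sum_{i,b}(x-x')_{ib}\,r(b,p_{-i})\Big\|_\infty\le e\|x-x'\|_1\big(\|x-p\|_1+\|x'-p\|_1\big).\tag{A2}$$
The factor $e$ can be dropped when all masses are at most one.

We use two sampling lemmas, proved at the end of this section.

**Lemma A1 (Sampled inequalities).** *Fix a distribution $P$ on profiles and a function $\phi_0$ with $|\phi_0|\le2N$. Draw $n_1$ profiles from $P$. With high probability, every function $\phi=\phi_0+\langle v,r(\cdot)\rangle$ with $\|v\|_1\le20Nh$ that is nonpositive on the sample satisfies $\mathbb E_P\max\{\phi,0\}\lesssim h^4$.*

**Lemma A2 (Sampled reweightings).** *Fix a distribution $P$ on $[d]$, a map $\phi:[d]\to[-1,1]^D$ with $\ln D\lesssim1$, and $c\in\{2h,6h\}$. Put*
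$$Z(P,c)=\{\mathbb E_P[s\phi]:\ s\in I^d,\ \mathbb E_Ps^2\le c^2\}.$$
*Let $\hat P$ be the empirical distribution of $n_2$ draws from $P$. With high probability, every point of $Z(P,c)$ is within $\tilde O(h^3)$ of $Z(\hat P,3c)$ in $\|\cdot\|_\infty$, and the same holds with $P$ and $\hat P$ exchanged.*

Let $\gamma$ be $N$ times the error bound in Lem. A2. Assume that $Y\neq\emptyset$. Steps 1–4 show that the distribution $\pi$ satisfies
$$\langle\pi,r(\bar y)\rangle\ge4Nh^2\qquad\text{for all }y\in Y.\tag{A3}$$
Step 5 deduces that the ball is cleared.

**Step 1: Consequences of Batch 1.** Put $g=r(p)$. Hoeffding's inequality gives $\|\hat g-g\|_\infty\lesssim h^3$. For $y\in Y$, Lem. 4 and Eqs. (1) and (A1) then give
$$\|r(\bar y)-\hat g\|_\infty\le2Nh,\qquad |\langle y,r(b,\bar y_{-i})\rangle+r_{ib}(\bar y)|\le3Nh^2.\tag{A4}$$

Apply Lem. A1 with $\phi_0=\epsilon-\langle p,r(\cdot)\rangle$ and $v=p-y$. If $0\le x\le(1+1/N)p$, then $x^\otimes\le e\,p^\otimes$. Therefore, for all such $x$ and all $y\in Y$,
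$$\langle y,r(x)\rangle\ge\epsilon\|x^\otimes\|_1-\tilde O(h^4).\tag{A5}$$

Apply Lem. A1 also with $\phi_0=-2\gamma$ and both signs of $v$. Every $v$ with $\|v\|_1\le20Nh$ and $\max_k|\langle v,r(a^k)\rangle|\le2\gamma$ then satisfies
$$\mathbb E_{a\sim p^\otimes}\max\{|\langle v,r(a)\rangle|-2\gamma,\,0\}\lesssim h^4.\tag{A6}$$

If some $\hat g_{ib}>4Nh$, Eq. (A4) gives $r_{ib}(\bar y)\ge2Nh$, so Eq. (A3) holds. In Steps 2–4 we assume that $\max\hat g\le4Nh$.

**Step 2: Survivors have little mass outside $G$.** Fix $y\in Y$ and a player $i$. For $(i,b)\notin G$, Eq. (A4) gives $\langle y,r(b,\bar y_{-i})\rangle\ge2Nh-3Nh^2\ge h$. Split $\bar y_i$ into its parts inside and outside $G$, and apply Eq. (A5) to the first part. This gives
$$h\sum_{b:(i,b)\notin G}\bar y_{ib}-\tilde O(h^4)\le\langle y,r(\bar y)\rangle=\langle y-\bar y,r(\bar y)\rangle\le3Nh^2\cdot6Nh .$$
Hence $\bar y_i$ has mass at most $19N^2h^2$ outside $G$. Summing over players,
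$$\|y-\bar y\mathbf 1_G\|_1\le\nu,\qquad \|p-q\|_1\le Nh+\nu\lesssim h.\tag{A7}$$

**Step 3: The prediction covers every survivor.** Put $\beta_{ib}=r(b,p_{-i})$ on $G$, and $\beta_{ib}=0$ elsewhere. Given Batch 1, the map $b\mapsto(\alpha_{ib},\beta_{ib})$ is fixed and has entries in $[-1,1]$. We apply Lem. A2 to it for each player and both values of $c$.

Hoeffding's inequality gives $\|\hat r-r(q)\|_\infty\lesssim h^2$ and, for each sampled action, $\|\hat\beta_{ib}-\beta_{ib}\|_\infty\lesssim h$. Every $\hat s\in\mathcal S(\hat p,6h)$ has $\|\hat p\hat s\|_1\le6Nh$. Thus $w(\hat s):=\hat r+\sum\hat p_{ib}\hat s_{ib}\hat\beta_{ib}$ is within $\tilde O(h^2)$ of $r(q)+\sum\hat p_{ib}\hat s_{ib}\beta_{ib}$.

Say that $s\in\mathcal S(p,18h)$ and $\hat s\in\mathcal S(\hat p,6h)$ *match* if
$$\Big\|\sum_{i,b}(\hat p\hat s-ps)_{ib}\,(\alpha_{ib},\beta_{ib})\Big\|_\infty\le\gamma .$$
For a matching pair, Eqs. (A2) and (A7) give
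$$\|w(\hat s)-r(q(1+s))\|_\infty\lesssim h^2.\tag{A8}$$

Now let $y\in Y$, with $s$ from Lem. 4, so that $q(1+s)=\bar y\mathbf 1_G$. Lem. A2 supplies a matching $\hat s$. Together with Eq. (A7), this verifies Eq. (4). So $\mathcal K$ contains a vector within $\tilde O(h^2)$ of $r(\bar y\mathbf 1_G)$, and hence of $r(\bar y)$.

**Step 4: Every prediction has a profitable deviation.** Let $w=w(\hat s)\in\mathcal K$, with witnesses $y,s$ in Eq. (4). The reverse direction of Lem. A2 supplies $s'\in\mathcal S(p,18h)$ that matches $\hat s$. Put
$$x=q(1+s),\qquad x'=q(1+s'),\qquad v=x-x' .$$
Then $\|v\|_1\le20Nh$ and $\|\sum v_{ib}\alpha_{ib}\|_\infty\le2\gamma$. We claim that $|\langle v,r(x')\rangle|\lesssim h^4$. To see this, write
$$\langle v,r(x')\rangle=\langle v,\hat g\rangle+\langle v,g-\hat g\rangle+\sum_a(x'^\otimes-p^\otimes)(a)\,\langle v,r(a)\rangle .$$
We bound the three terms in absolute value.

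- The first coordinate of $\alpha$ bounds the first term by $8Nh\gamma\lesssim h^4$.
- The second term is at most $20Nh\cdot\tilde O(h^3)$.
- The remaining coordinates of $\alpha$ allow us to use Eq. (A6). Since $|x'^\otimes-p^\otimes|\le e\,p^\otimes$, the third term is at most $2\gamma\|x'^\otimes-p^\otimes\|_1+\tilde O(h^4)$. Eqs. (A1) and (A7) give $\|x'^\otimes-p^\otimes\|_1\lesssim h$.

This proves the claim. Now use $\langle x',r(x')\rangle=0$, Eq. (A5), and $\epsilon=Qh^4$:
$$\langle y-x,r(x')\rangle=\langle y,r(x')\rangle-\langle v,r(x')\rangle\ge\epsilon(1-\tilde O(h))-\tilde O(h^4)\ge\epsilon/2 .$$
The vector $y-x$ is nonnegative with mass at most $\nu$. Therefore $\max_{i,b}r_{ib}(x')\ge\epsilon/(2\nu)$, and Eq. (A8) gives
$$\max_{i,b}w_{ib}\ge\frac{Qh^2}{40N^3}-\tilde O(h^2).$$

The set $\mathcal K$ is compact and convex, being an affine image of the triples $(y,s,\hat s)$ that satisfy Eq. (4). By the minimax theorem, the same lower bound holds for $\langle\pi,w\rangle$ for all $w\in\mathcal K$. Step 3 and the choice of $Q$ now yield Eq. (A3).

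**Step 5: Batch 3 clears the ball.** Suppose that $y\in Y$ survives Batch 3. Apply Lem. A1 to that batch, with $\phi_0=-\langle p,r(\cdot)\rangle$ and $v=p-y$. Since $\bar y_{-i}^\otimes\le e\,p_{-i}^\otimes$,
$$\sum_{i,b}\pi_{ib}\langle y,r(b,\bar y_{-i})\rangle\ge-\tilde O(h^4).$$
By Eqs. (A3) and (A4), the left side is at most $-4Nh^2+3Nh^2=-Nh^2$. This is a contradiction.

Each call thus clears its ball using at most three batches and $O(Nh^{-6})$ plays. Thm. 3 allows $\tilde O(h^{-2})$ calls. The totals are $\tilde O(\epsilon^{-1/2})$ batches and $\tilde O(\epsilon^{-2})$ plays. ∎

### C.1 Proof of Lem. A1

We recall Maurey's covering argument. Let $\Omega$ be finite and $\phi:\Omega\to[-1,1]^D$. A function $\langle v,\phi\rangle$ with $\|v\|_1\le1$ is the mean of a random signed coordinate of $\phi$. By Hoeffding's inequality, some average of $O(\tau^{-2}\ln(2|\Omega|))$ signed coordinates approximates it within $\tau$ on all of $\Omega$. So for $0<\tau\le1$, these functions have a uniform $\tau$-net whose size has logarithm
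$$O\big(\tau^{-2}\ln(2|\Omega|)\ln(2D)\big).\tag{A9}$$

Put $\rho=20Nh$ and $J=\lceil\log_4n_1\rceil$. For each $0\le k\le J$, take a $\rho2^{-k}$-net of the functions in the lemma. Its size is $\exp(\tilde O(4^k))$. A set of probability $t$ is missed by the sample with probability at most $e^{-n_1t}$. So with high probability, every net function that is at most $\rho2^{-k}$ on the sample exceeds this level with $P$-probability $\tilde O(4^k/n_1)$.

Consequently, if $\phi\le0$ on the sample, then $P(\phi>2\rho2^{-k})\lesssim4^k/n_1$ for all these $k$. Summing over the levels,
$$\mathbb E_P\max\{\phi,0\}\lesssim\rho2^{-J}+\sum_{k=1}^J\rho2^{-k}\frac{4^k}{n_1}+\frac{2N+\rho}{n_1}\lesssim h^4 .\qquad∎$$

### C.2 Proof of Lem. A2

Write $n=n_2$, and write $PX$ for $\mathbb E_PX$. For $\omega>0$, define
$$\psi_\omega(t)=\max_{s\in I}\big(st-\omega s^2/2\big).$$
This function is convex, with minimum $\psi_\omega(0)=0$. Its derivative $s_\omega(t)$ is $t/\omega$ clipped to $I$. Substituting maximizers and using $|s_{2\omega}|\ge|s_\omega|/2$, we get
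$$\psi_{2\omega}+\tfrac\omega8s_\omega^2\le\psi_\omega\le\psi_{\omega/2}-\tfrac\omega4s_\omega^2.\tag{A10}$$

**Step 1: Concentration for one function.** Let $X,X'$ be independent copies and $\theta>0$. Symmetry and $\cosh t\le e^{t^2/2}$ give $\mathbb E\exp(\theta(X-X')-\theta^2(X^2+X'^2))\le1$. Apply Jensen's inequality in $X'$, multiply over the sample, and use Markov's inequality for both signs of $X$. With probability at least $1-2e^{-u}$,
$$|(\hat P-P)X|\le\theta(\hat P+P)X^2+\frac u{\theta n}.\tag{A11}$$

**Step 2: Chaining.** Fix $\omega$ and put $J=\lceil\log_4n\rceil$. For $f=\langle v,\phi\rangle$ with $\|v\|_1\le1$, take its approximation in the $2^{-k}$-net of Eq. (A9). Move each value toward zero by $2^{-k}$, stopping at zero, and call the result $f_k$. Put $f_0=0$. Then $f_k$ lies between $0$ and $f$, within $2^{1-k}$ of $f$. By convexity,
$$0\le\psi_\omega(f)-\psi_\omega(f_k)\le2^{1-k}|s_\omega(f)| .$$

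The increments $X_k=\psi_\omega(f_k)-\psi_\omega(f_{k-1})$ thus satisfy $X_k^2\le16\cdot4^{-k}s_\omega(f)^2$. As $f$ varies, $X_k$ ranges over $\exp(\tilde O(4^k))$ fixed functions. Apply Eq. (A11) to all of them, for $1\le k\le J$, with $\theta=4^k\omega/(256J)$ and $u=\tilde O(4^k)$. Bound the remainder by
$$2^{1-J}|s_\omega(f)|\le\tfrac\omega{16}s_\omega(f)^2+\tfrac{16}{\omega n}.$$
Summing, with high probability and for all $f$,
$$|(\hat P-P)\psi_\omega(f)|\le\tfrac\omega8(\hat P+P)s_\omega(f)^2+\tilde O\big(1/(\omega n)\big).$$
Together with Eq. (A10), this gives
$$P\psi_{2\omega}(f)\le\hat P\psi_{\omega/2}(f)+\tilde O\big(1/(\omega n)\big),\tag{A12}$$
and the same inequality with $P$ and $\hat P$ exchanged. A union bound covers all powers of two $\omega$ in $[1/(c\sqrt n),\,4/c^2]$.

**Step 3: Comparison of support functions.** By Lagrange duality, the support function of $Z(P,c)$ in direction $v$ is
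$$\inf_{\zeta>0}\ \{P\psi_\zeta(f)+\zeta c^2/2\}.$$
This value is at most $1$. So for radius $3c$, the infimum may be restricted to $\zeta\le1/c^2$.

Given such a $\zeta$, let $\omega$ be the least power of two that is at least $\max\{2\zeta,1/(c\sqrt n)\}$. By Eq. (A12), the support function of $Z(P,c)$ is at most
$$P\psi_{2\omega}(f)+\omega c^2\le\hat P\psi_\zeta(f)+\zeta(3c)^2/2+\tilde O(c/\sqrt n).$$
Taking the infimum over $\zeta$ shows that it exceeds the support function of $Z(\hat P,3c)$ by at most $\tilde O(h^3)$, for every $\|v\|_1\le1$. Separation of convex sets turns this into the stated bound in $\|\cdot\|_\infty$. The reverse direction is identical. ∎

## D Proof of Thm. 7

Fix any finite initial part of a phase, with centers $p^0,\dots,p^{R-1}$. Thm. 3 gives $R\le1+N\ln d/h^2$.

**Step 1: All centers lie under one small measure.** Put $W(a)=\max_t(p^t)^\otimes(a)$ and $w_{ib}=\max_tp^t_{ib}$. We show that $\|W\|_1,\|w\|_1\lesssim1$ by the Rademacher–Menshov argument.

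Let $f_t=\sqrt{(p^t)^\otimes}$. Squared Hellinger distance is at most relative entropy. So for $t<t'$, Eq. (3) gives
$$\|f_{t'}-f_t\|_2^2\le\mathrm{Ent}(p^t)-\mathrm{Ent}(p^{t'}).$$
For each $k\ge0$, let $F_k=\big(\sum_j(f_{(j+1)2^k}-f_{j2^k})^2\big)^{1/2}$, summing over $j\ge0$ with $(j+1)2^k<R$. Telescoping gives $\|F_k\|_2^2\le N\ln d$. The binary expansion of $t$ gives $f_t\le f_0+\sum_kF_k$ pointwise. Hence
$$\|W\|_1^{1/2}\le1+\lceil\log_2R\rceil\sqrt{N\ln d}\lesssim1,\qquad \|w\|_1\le N\|W\|_1 .$$

**Step 2: One operator models the whole phase.** Let $M^*$ be the integral operator with kernel
$$\big((i,b,\xi),(a,\xi')\big)\mapsto r_{ib}(a)\,\mathbf 1[\xi\le w_{ib}]\,\mathbf 1[\xi'\le W(a)].$$
By Step 1, $\|M^*\|_{\rm HS}^2\le\|w\|_1\|W\|_1\lesssim1$. At every center $p$, integrating over $\xi$ and $\xi'$ gives
$$\langle\Phi_s-\Phi_{s'},M^*\Psi_{s'}\rangle=\langle p(s-s'),\,r(p(1+s'))-g\rangle .$$

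Let $(y,s),(x,s')\in\mathcal P$. The vectors $y-x$ and $p(s-s')$ have $\ell_1$ norm $\tilde O(h)$ and differ by $\tilde O(h^2)$. By Eq. (A1), the vectors $r(x)-g$ and $r(p(1+s'))-g$ have $\ell_\infty$ norm $\tilde O(h)$ and differ by $\tilde O(h^2)$. Since $\langle y,r(x)\rangle=\langle y-x,r(x)\rangle$, we obtain
$$\big|\langle y,r(x)\rangle-\langle y-x,g\rangle-\langle\Phi_s-\Phi_{s'},M^*\Psi_{s'}\rangle\big|\le\tilde O(h^3)\le\epsilon/2.\tag{A13}$$

**Step 3: Counting corrections.** At a correction, $y$ survives the play $x$, so $\langle y,r(x)\rangle\ge\epsilon$. Eqs. (5) and (A13) imply $\langle\Phi,(M^*-M)\Psi\rangle\ge\epsilon/2$. In particular, $\Phi$ and $\Psi$ are nonzero.

We have $\|\Phi\|\le4\sqrt Nh$. Also, $|\prod_i(1+s'_{ia_i})-1|\le e\sum_i|s'_{ia_i}|$ gives $\|\Psi\|\le2eNh$. Expanding the square, the correction reduces $\|M^*-M\|_{\rm HS}^2$ by at least
$$\frac{\epsilon^2}{4\|\Phi\|^2\|\Psi\|^2}\ge\frac{\epsilon^2}{256e^2N^3h^4}.$$
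Thus there are $\tilde O(h^4/\epsilon^2)=\tilde O(h^{-2})$ corrections. This bound holds for every finite initial part of the phase, so every call terminates.

Each center costs two plays, plus one for each correction. By Thm. 3, the total is $\tilde O(h^{-2})=\tilde O(\epsilon^{-2/3})$ plays. Waiting $m$ steps after each play completes the proof. ∎
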